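# When are stochastic gradient iterations variance dominant? A Monge–Ampère criterion under isotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which objectives satisfy the variance dominant condition of Xu and Luo (2020), and which rates the condition permits. We fix an $l$-strongly convex $F$ with Lipschitz gradient, move its minimizer by linear tilts, and add standard Gaussian noise to the gradients. Consider gradient averaging with weights $j^p$, $p>1$, and stepsizes $s/(k+\sigma)$, $s>1/l$. For $0<\kappa\le1$, the condition holds with exponent $\kappa$, locally uniformly over all tilts, if and only if $\det(\nabla^2F-\theta I)$ is locally $\kappa$-Hölder, where $\theta=\frac{2p+1}{4s(p+1)}$. In the same sense, an exponent $\kappa>1$ is possible only for quadratics. Both statements extend to the plain stochastic gradient method. We also construct, for each $h\in[0,1)$, an objective on which the best rate of any variance dominant method at generic tilts has exponent exactly $\min(1,1+h-\kappa)$, for $0<\kappa<1+h$.

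## 1 Introduction

This paper asks when stochastic gradient (SG) iterations can be variance dominant, and how fast they can then converge. Xu and Luo (2020) minimize an $l$-strongly convex function with Lipschitz gradient by the gradient averaging method

$$x_{k+1}=x_k+\alpha_km_k,\qquad m_k=-\frac{\sum_{j\le k}j^pg(x_j,\xi_j)}{\sum_{j\le k}j^p},\qquad \alpha_k=\frac{s}{k+\sigma}.\tag{1}$$

Write $\mathbb V[Y]=\mathbb E\|Y-\mathbb EY\|^2$. Their variance dominant condition, with exponent $\kappa>0$, is

$$\|\mathbb E[x_j-x_i]\|^2\le Cj^{-\kappa}\,\mathbb V[x_j-x_i],\qquad j\le i.\tag{2}$$

They claim that any positive $\kappa$ leads to $\|\mathbb E[x_j-x_i]\|^2=\mathcal O(j^{-2})$ and to an expected optimality gap $\mathcal O(1/k^2)$. They do not determine when (2) holds.

At a single minimizer, (2) can hold by symmetry alone. We therefore let the minimizer $u$ vary, by adding linear terms to a fixed objective $F$. Our main contribution is a necessary and sufficient condition for (2), together with the lower bounds that follow from it. For standard Gaussian gradient noise, $p>1$ and $s>1/l$, we prove the following.

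- For $0<\kappa\le1$, method (1) satisfies (2) for large $j$, locally uniformly for $u$ in an open set, exactly when $\det(\nabla^2F-\theta I)$ is locally $\kappa$-Hölder there (Theorem 9). No smoothness beyond a Lipschitz gradient is assumed.
- For no nonquadratic $F$ does $\|\mathbb Ex_k-u\|^2=o(k^{-2})$ hold locally uniformly on $\mathbb R^d$ (Theorem 11).
- If any method using $k$ gradients has gap $\mathcal O(k^{-q})$, $q>0$, and satisfies (2) on a nonmeagre set of minimizers, then on some ball $\nabla F$ has every Hölder order below $q+\kappa$ (Theorem 12). The resulting bound on $q$ is attained on explicit examples (Theorem 13).

The gap of (1) is always of exact order $1/k$ in this setting. Remark 7 gives a counterexample to the claimed $\mathcal O(1/k^2)$ rate.

### 1.1 Related Work

**Gradient averaging.** Gadat et al. (2018) and Orvieto et al. (2019) analyze stochastic momentum with polynomial memory. That $1/k$ is the minimax rate is classical (Agarwal et al., 2012), and we claim no novelty for that barrier.

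**Bias of SG methods.** The closest results derive the bias from assumed regularity. For constant stepsizes and several bounded derivatives, Dieuleveut et al. (2020) express its leading term through the third derivative and the stationary covariance. Zhang et al. (2024) show that nonsmooth updates can have bias of the order of the square root of the stepsize. A log-determinant drift under isotropic noise appears in Li et al. (2022). We identify the exact regularity required and prove the converse implication. We know of no earlier converse of this kind.

**Bias reduction.** Small bias is obstructed for nondifferentiable targets (Hirano and Porter, 2012) and attainable for Hölder smooth ones (Koltchinskii and Zhilova, 2021). Derumigny and Schmidt-Hieber (2023) give general bias–variance lower bounds. Theorem 12 is a quantitative obstruction that applies to each individual objective. Asi et al. (2021) obtain nearly unbiased minimizers under an expected budget, whereas our budgets are deterministic.

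**Approximation theory.** The pattern of direct, inverse and saturation theorems comes from the theory of positive linear operators (DeVore and Lorentz, 1993). Here the map from $F$ to the mean iterate is nonlinear.

### 1.2 Paper Organization

Section 2 gives the assumptions. Section 3 describes the methods and proves two stability lemmas. Section 4 analyzes the mean and the variance and then proves the main theorems. Section 5 concludes.

## 2 Assumptions

Assumptions 1 and 2 are in force throughout, except in Remark 7.

### 2.1 Assumption on the objective

**Assumption 1.** *The function $F:\mathbb R^d\to\mathbb R$ is $l$-strongly convex, $l>0$, and $\nabla F$ is $L$-Lipschitz.*

Thus $\nabla F$ is a bi-Lipschitz bijection of $\mathbb R^d$, and $lI\preceq\nabla^2F\preceq LI$ almost everywhere. For $u\in\mathbb R^d$, the tilt
$$F_u(x)=F(x)-\nabla F(u)^{\mathrm T}x$$
has minimizer $u$. The *gap* is $\mathbb E F_u(x_k)-F_u(u)$, which is comparable to $\mathbb E\|x_k-u\|^2$. For noninteger $\tau$, $C^\tau$ denotes the usual Hölder class.

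We use two published theorems. Let $w$ be strongly convex on $\mathbb R^d$ with Lipschitz gradient. By the area formula, its Monge–Ampère measure has density $\det\nabla^2w$.

- **(MA1)** (Caffarelli, 1990). If $\det\nabla^2w$ agrees almost everywhere on an open set $U$ with a locally $\beta$-Hölder function, $0<\beta<1$, then $w\in C^{2+\beta}_{\rm loc}(U)$.
- **(MA2)** (Jörgens, Calabi and Pogorelov; see Figalli, 2017). If $\det\nabla^2w$ is constant almost everywhere on $\mathbb R^d$, then $w$ is a quadratic polynomial.

### 2.2 Assumption on the variance

**Assumption 2.** *The $k$th oracle call, made at $x$, returns $g(x,\xi_k)=\nabla F_u(x)+\xi_k$, where the $\xi_k$ are independent $N(0,I)$ vectors.*

Any positive multiple of $I$ reduces to this covariance by rescaling.

### 2.3 The condition on the iteration

A method is *$\kappa$-dominant at $u$* if there are $C$ and $j_0$ such that (2) holds on $F_u$ for $j_0\le j\le i$. It is *$\kappa$-dominant on* an open set $U$ if $C$ and $j_0$ can be chosen uniformly on each compact subset of $U$.

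If $x_i\to u$ in mean square, letting $i\to\infty$ in (2) gives

$$\|\mathbb Ex_j-u\|^2\le Cj^{-\kappa}\,\mathbb V[x_j].\tag{3}$$

This explains the threshold $j_0$: inequality (3) fails at $j=1$ for every deterministic start other than $u$.

## 3 Algorithms

### 3.1 Methods

We run (1) with $1<p\le\infty$ from a fixed point $x_1$ that does not depend on $u$. The value $p=\infty$ denotes plain SG, with $m_k=-g(x_k,\xi_k)$. For finite $p$, put $a=p+1$, $S_k=\sum_{j\le k}j^p$ and $\gamma_k=k^p/S_k=a/k+\mathcal O(k^{-2})$. Then
$$m_k=m_{k-1}-\gamma_k\big(m_{k-1}+g(x_k,\xi_k)\big),\qquad m_0=0.$$

A *general method* is any measurable rule that chooses queries adaptively and forms its output $x_k$ from at most the first $k$ answers and an independent random seed. It may know $F$, but not $u$. Its outputs need not be its query points.

### 3.2 Stepsize Policy

We take $s>1/l$ and $\sigma\ge0$, which includes the stepsizes of Xu and Luo. Define

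$$\theta=\frac{2p+1}{4s(p+1)},\qquad \theta'=\frac{p}{s(p+1)},\qquad c_0=\frac{s(p+1)}{2p},\tag{4}$$

using the limiting values when $p=\infty$. Both $\theta$ and $\theta'$ are smaller than $l$. Fix $\rho$ with
$$1<\rho<\min\{(p+1)/2,\ sl\}.$$
In estimates for (1), constants may depend on $F,d,p,s,\sigma,\rho,x_1$ and the exponents involved, and are locally uniform in $u$.

Put $y_k=x_k-u$ and $f(y)=F_u(u+y)-F_u(u)$. The state $X_k=(y_k,m_{k-1})$ satisfies

$$X_{k+1}=X_k+k^{-1}\mathcal D(X_k)+\mathcal O(k^{-2}\|X_k\|)+N_k\xi_k,\tag{5}$$

where $\mathcal D(y,m)=\big(sm,\,-a(m+\nabla f(y))\big)$ and $N_k=-\gamma_k\binom{\alpha_kI}{I}$. For $p=\infty$, (5) holds with $X_k=y_k$, $\mathcal D=-s\nabla f$ and $N_k=-\alpha_kI$.

The first lemma uses a standard heavy ball energy, as in Aujol et al. (2022).

**Lemma 1.** *We have $\mathbb E\|X_k\|^4=\mathcal O(k^{-2})$.*

*Proof.* For finite $p$, let
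$$\mathcal E(y,m)=asf(y)+\tfrac12\|sm+\rho y\|^2+\tfrac12\rho(a-2\rho)\|y\|^2.$$
This function is comparable to $\|(y,m)\|^2$ and has Lipschitz gradient. Differentiation gives
$$\nabla\mathcal E^{\mathrm T}\mathcal D+\rho\mathcal E=-\big(a-\tfrac32\rho\big)\|sm\|^2+\rho as\big(f-y^{\mathrm T}\nabla f\big)+\tfrac12\rho^2(a-\rho)\|y\|^2\le0,$$
because $f-y^{\mathrm T}\nabla f\le-\frac l2\|y\|^2$ and $\rho<sl$. For $p=\infty$, the inequality holds with $\mathcal E=\|y\|^2$.

For $\nu=1,2$, the first-order Taylor remainder of $\mathcal E^\nu$ at $X$ with increment $\Delta$ is $\mathcal O(\|X\|^{2\nu-2}\|\Delta\|^2+\|\Delta\|^{2\nu})$. Hence $\mathcal E_k=\mathcal E(X_k)$ satisfies
$$\mathbb E\mathcal E_{k+1}^\nu\le\Big(1-\frac{\nu\rho}k+\frac C{k^2}\Big)\mathbb E\mathcal E_k^\nu+\frac C{k^2}\,\mathbb E\mathcal E_k^{\nu-1}+\frac C{k^{2\nu}}.$$
Since $\rho>1$, unrolling gives $\mathbb E\mathcal E_k=\mathcal O(k^{-1})$ and then $\mathbb E\mathcal E_k^2=\mathcal O(k^{-2})$. ∎

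Given a symmetric $H$ with $lI\preceq H\preceq LI$, write $\nabla f(y)=Hy+R(y)$. The iteration becomes

$$X_{k+1}=T_kX_k+N_k\big(\xi_k+R(y_k)\big),\tag{6}$$

with deterministic matrices $T_k=I+A/k+\mathcal O(k^{-2})$ and $N_k=N/k+\mathcal O(k^{-2})$. Here
$$A=\begin{pmatrix}0&sI\\-aH&-aI\end{pmatrix},\qquad N=\begin{pmatrix}0\\-aI\end{pmatrix}$$
for finite $p$, while $A=-sH$ and $N=-sI$ for $p=\infty$. Let $\bar X_k$, with position component $\bar y_k$, solve (6) with $R$ deleted and with the same start and noise.

**Lemma 2.** *Uniformly in $H$,*

$$\|T_{k-1}\cdots T_j\|\le C(j/k)^\rho.\tag{7}$$

*Consequently, for $0<q\le1$, the recursion $v_{k+1}=T_kv_k+\mathcal O(k^{-1-q})$ implies $v_k=\mathcal O(k^{-q})$. This also holds in $L^2$, and with $o$ in place of $\mathcal O$. Moreover, $\bar y_k$ is Gaussian with mean $\mathcal O(k^{-\rho})$ and covariance $\Sigma/k+\mathcal O(k^{-2})$, where*
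$$\Sigma=c_0(H-\theta I)^{-1}.$$

*Proof.* For finite $p$, the eigenvalues of $-A$ solve $z^2-az+as\lambda=0$, with $\lambda$ an eigenvalue of $H$. Nonreal roots have real part $a/2$. Real roots are positive and exceed their product divided by their sum, which is $s\lambda$. So all eigenvalues of $A+\rho I$ have negative real part. This is also clear for $p=\infty$.

The solution $P\succ0$ of $(A+\rho I)^{\mathrm T}P+P(A+\rho I)=-I$ depends continuously on $H$, which ranges over a compact set. It satisfies $T_k^{\mathrm T}PT_k\preceq(1-2\rho/k+C/k^2)P$. This proves (7), and variation of constants gives the stated consequences and the bound on the mean.

Let $\Gamma$ solve $(A+\frac12I)\Gamma+\Gamma(A+\frac12I)^{\mathrm T}+NN^{\mathrm T}=0$. The difference $\Delta_k=\operatorname{Cov}(\bar X_k)-\Gamma/k$ obeys $\Delta_{k+1}=T_k\Delta_kT_k^{\mathrm T}+\mathcal O(k^{-3})$. By (7), it is $\mathcal O(k^{-2})$.

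In an eigendirection of $H$, the equations for $\Gamma$ are
$$\Gamma_{11}+2s\Gamma_{12}=0,\qquad s\Gamma_{22}=a\lambda\Gamma_{11}+p\Gamma_{12},\qquad 2a\lambda\Gamma_{12}+(2p+1)\Gamma_{22}=a^2.$$
They give $\Gamma_{11}=c_0/(\lambda-\theta)$. For $p=\infty$, the single equation $(2s\lambda-1)\Gamma=s^2$ gives the same formula. ∎

## 4 Convergence Results

### 4.1 Mean-Variance Framework

Small bias and bounded variance force the objective to be smooth, whatever the method. The proof combines higher-order Cramér–Rao bounds with Bernstein's telescoping argument.

**Lemma 3.** *Let $U$ be open and $\tau>1$. Suppose that a general method satisfies $\mathbb V[x_k]=\mathcal O(1)$ and $\|\mathbb Ex_k-u\|=\mathcal O(k^{-\tau/2})$ as $k\to\infty$, locally uniformly on $U$. Then $\nabla F\in C^{\tau'}_{\rm loc}(U)$ for every noninteger $\tau'\in(1,\tau)$.*

*Proof.* Put $z=\nabla F(u)$ and $\psi=(\nabla F)^{-1}$. The oracle returns $\nabla F(x)-\zeta_j$, where $\zeta_j=z-\xi_j\sim N(z,I)$. Thus $x_k$ is a function of $\zeta_1,\dots,\zeta_k$ and the seed, and this function does not depend on $z$.

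Let $M_k(z)=\mathbb E_zx_k$. If $x_k$ is square integrable for one $z$, the Gaussian likelihood ratio shows that $M_k$ is smooth on $\mathbb R^d$. For a unit vector $e$,
$$M_k(z+te)=\mathbb E_z\big[x_k\exp(t\sqrt k\,Z_e-kt^2/2)\big],\qquad Z_e=k^{-1/2}\sum_{j\le k}e^{\mathrm T}(\zeta_j-z)\sim N(0,1).$$
Its $\nu$th derivative at $t=0$ is $k^{\nu/2}\mathbb E_z[x_k\mathrm{He}_\nu(Z_e)]$. For $\nu\ge1$, the Hermite polynomial has mean zero and variance $\nu!$. Therefore

$$\|\partial_e^\nu M_k(z)\|^2\le\nu!\,k^\nu\,\mathbb V_z[x_k].\tag{8}$$

Fix a closed ball $B\subset\nabla F(U)$ and put $D_n=M_{2^{n+1}}-M_{2^n}$. For large $n$, the bias bound gives $\|D_n\|_{C^0(B)}\le C2^{-n\tau/2}$. By (8) and polarization, $\|D_n\|_{C^\nu(B)}\le C_\nu2^{n\nu/2}$. Interpolation of Hölder norms yields
$$\|D_n\|_{C^{\tau'}(B)}\le C_\nu\|D_n\|_{C^0(B)}^{1-\tau'/\nu}\|D_n\|_{C^\nu(B)}^{\tau'/\nu}\le C_\nu'\,2^{-\frac n2\left(\tau(1-\tau'/\nu)-\tau'\right)}.$$
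This is summable when $\nu$ is large. Since $M_k\to\psi$, we get $\psi\in C^{\tau'}(B)$. As $\psi$ is bi-Lipschitz, its Jacobian is invertible, and the inverse function theorem gives the claim. ∎

### 4.2 Expectation Analysis

We return to (1). The bounded function
$$\Phi=\log\det(\nabla^2F-\theta I)$$
is defined almost everywhere. With $Z\sim N(0,I)$, write $P_t^\Sigma\varphi(x)=\mathbb E\varphi(x+\sqrt t\,\Sigma^{1/2}Z)$. All matrices $\Sigma$ below have spectrum in $[\frac{c_0}{L-\theta},\frac{c_0}{l-\theta}]$, and gradients of $P_t^\Sigma\varphi$ are taken with $\Sigma$ held fixed. For bounded $\varphi$ and any constant $c$,

$$\nabla P_t^\Sigma\varphi(x)=t^{-1/2}\,\mathbb E\big[\big(\varphi(x+\sqrt t\,\Sigma^{1/2}Z)-c\big)\Sigma^{-1/2}Z\big].\tag{9}$$

In particular, for $0\le\eta\le2$,

$$|\varphi(x')-c|\le C\|x'-x\|^\eta\ \text{ for a.e. }x'\quad\Longrightarrow\quad\|\nabla P_t^\Sigma\varphi(x)\|\le C't^{(\eta-1)/2}.\tag{10}$$

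When $F$ is $C^2$ near $u$, we take $H=\nabla^2F(u)$ in (6) and set
$$\Sigma(u)=c_0(H-\theta I)^{-1},\qquad r_k=\mathbb ER(y_k),\qquad G_t(u)=\nabla P_t^{\Sigma(u)}\Phi(u).$$
The mean then satisfies $\mathbb EX_{k+1}=T_k\mathbb EX_k+N_kr_k$.

**Lemma 4.** *If $F\in C^{2+\beta}_{\rm loc}(U)$ with $0<\beta<1$, then, locally uniformly on $U$,*
$$r_k=\frac{c_0}2\int_0^{1/k}G_t(u)\,\mathrm dt+\mathcal O\big(k^{-1/2-\beta}\big).$$

*Proof.* The Hessian is bounded, so $\|\nabla^2F(x)-H\|\le C\|x-u\|^\beta$ for almost every $x\in\mathbb R^d$. Hence $R(0)=0$ and

$$\|R(y)-R(y')\|\le C(\|y\|+\|y'\|)^\beta\|y-y'\|.\tag{11}$$

Lemma 1 gives $\|R(y_k)\|_{L^2}=\mathcal O(k^{-(1+\beta)/2})$. Applying Lemma 2 to $X_k-\bar X_k$ gives the same bound for $\|y_k-\bar y_k\|_{L^2}$.

Put $\Sigma=\Sigma(u)$. For large $k$, write $\bar y_k=\mathbb E\bar y_k+\operatorname{Cov}(\bar y_k)^{1/2}Z$. By Lemma 2, this differs from $(\Sigma/k)^{1/2}Z$ by $\mathcal O(1/k)$ in $L^2$. Now (11) and the Cauchy–Schwarz inequality give
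$$r_k=\mathbb ER\big((\Sigma/k)^{1/2}Z\big)+\mathcal O\big(k^{-1/2-\beta}\big).$$
By the heat equation, the main term equals
$$P_{1/k}^\Sigma\nabla F(u)-\nabla F(u)=\frac12\int_0^{1/k}\nabla P_t^\Sigma\big[\operatorname{tr}(\Sigma\nabla^2F)\big](u)\,\mathrm dt.$$
The derivative of $\log\det$ at $H-\theta I$ is $\Sigma/c_0$. Taylor's formula therefore gives, for almost every $x$,
$$\operatorname{tr}\big(\Sigma(\nabla^2F(x)-H)\big)=c_0\big(\Phi(x)-\Phi(u)\big)+\mathcal O\big(\|x-u\|^{2\beta}\big).$$
By (10), the remainder contributes at most $C\int_0^{1/k}t^{\beta-1/2}\mathrm dt=\mathcal O(k^{-1/2-\beta})$. ∎

### 4.3 Variance Analysis

Condition (2) includes nearby indices, so we need a lower bound for every increment.

**Lemma 5.** *For all large $j$ and all $i\ge j$,*
$$\mathbb V[x_j]\ge\frac cj,\qquad \mathbb V[x_i-x_j]\ge\frac cj\min\Big(1,\frac{i-j}j\Big)^2.$$
*Consequently, if $\kappa>0$ and $\|\mathbb E[x_{k+1}-x_k]\|=\mathcal O(k^{-(3+\kappa)/2})$ locally uniformly on $U$, then (1) is $\kappa$-dominant on $U$.*

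*Proof.* We first show that, for large $i$ and $1\le j<i$,

$$\mathbb V[x_i-x_j]\ge c(i-j)^2/i^3.\tag{12}$$

Replace $\xi_n$ by $\xi_n+te_1$, with $t>0$, and let $\delta$ denote the resulting changes.

For finite $p$, the pair $Y_k=(\delta x_k,\delta m_k)$ vanishes for $k<n$ and equals $(0,-\gamma_nte_1)$ at $k=n$. Afterwards it satisfies $\|Y_{k+1}-Y_k\|\le(C/k)\|Y_k\|$, so
$$\|Y_k-Y_n\|\le\big(e^{C(k-n)/n}-1\big)\gamma_nt.$$
For a small fixed $\epsilon>0$, it follows that $-e_1^{\mathrm T}\delta m_k\ge\gamma_nt/2$ whenever $(1-2\epsilon)i\le n\le k\le i$.

Take $n\in[(1-2\epsilon)i,(1-\epsilon)i]$. At least $\epsilon(i-j)$ terms of $x_i-x_j=\sum_{k=j}^{i-1}\alpha_km_k$ have $k\ge n$. Thus $-e_1^{\mathrm T}(x_i-x_j)$ increases in $e_1^{\mathrm T}\xi_n$ with slope at least $c(i-j)/i^2$. Its covariance with $e_1^{\mathrm T}\xi_n$ is at least this slope. Bessel's inequality over at least $\epsilon i/2$ such indices proves (12).

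For $p=\infty$, take $\max(j,(1-\epsilon)i)\le n<i$. The same estimate gives $\delta x_j=0$ and $-e_1^{\mathrm T}\delta x_i\ge\alpha_nt/2$. Bessel's inequality gives the bound $c(i-j)/i^2$, which implies (12).

Since $x_1$ is deterministic, (12) with $j=1$ proves the first assertion. Choose a large constant $K$. For $i\le Kj$, the second assertion follows from (12). For $i>Kj$, it follows from Lemma 1 and
$$\mathbb V[x_i-x_j]^{1/2}\ge(c/j)^{1/2}-(C/i)^{1/2}.$$

Finally, summing the assumed bound on the mean increments gives
$$\|\mathbb E[x_i-x_j]\|\le Cj^{-(1+\kappa)/2}\min\Big(1,\frac{i-j}j\Big),$$
and (2) follows. ∎

Lemmas 1 and 5 determine the rate.

**Corollary 6.** *For every $F$ and $u$, the gap of (1) lies between $c/k$ and $C/k$ for large $k$.*

**Remark 7.** The proofs of Lemmas 1 and 5 also apply to noise with independent uniform $\pm1$ coordinates. Take such noise, a quadratic $F$, $x_1=u$, $s>4/l$ and large $\sigma$. Then every $\mathbb E[x_j-x_i]$ vanishes, and (7) makes the iterates uniformly bounded. All hypotheses of the final theorem of Xu and Luo hold, yet the gap has order $1/k$. One invalid step in their proof treats the differences $x_j-x_k$ as uncorrelated.

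### 4.4 Average Behavior of Iterations

Lemma 3 loses an arbitrarily small amount of regularity. We recover the exact exponent by writing the bias as a positive average of mean gradients, and then freezing coefficients as in Schauder theory.

**Lemma 8.** *Let $0<\kappa\le1$. If $b_k=\mathbb Ex_k-u$ is $\mathcal O(k^{-(1+\kappa)/2})$ locally uniformly on $U$, then $F\in C^2(U)$ and $\Phi$ is locally $\kappa$-Hölder on $U$.*

*Proof.* Put $\beta=3\kappa/4$. Lemmas 1 and 3 give $F\in C^{2+\beta}_{\rm loc}(U)$, so Lemma 4 applies.

*Step 1: an averaged gradient bound.* Take expectations in (1) and sum over $k\ge n$. Since $b_k\to0$,
$$b_n=\sum_{j\ge1}w_{nj}(Hb_j+r_j),\qquad w_{nj}=j^p\sum_{k\ge\max(n,j)}\frac{\alpha_k}{S_k}\asymp\frac1j\min\Big(1,\frac jn\Big)^{p+1}.$$
For $p=\infty$, the weights are $w_{nj}=\alpha_j\mathbf 1_{j\ge n}$. In both cases, $\sum_jw_{nj}j^{-q}\asymp n^{-q}$ for each $q\in(0,2]$. In particular, the sums converge absolutely.

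Let $\mu_n$ be the probability measure with density proportional to $\sum_jw_{nj}\mathbf 1_{(0,1/j)}(t)$. Its normalizing constant has order $1/n$, and

$$\int t^q\,\mu_n(\mathrm dt)\asymp n^{-q}\qquad(-1<q\le1).\tag{13}$$

The hypothesis gives $\sum_jw_{nj}r_j=\mathcal O(n^{-(1+\kappa)/2})$. Since $2\beta>\kappa$, Lemma 4 turns this into

$$\int G_t(u)\,\mu_n(\mathrm dt)=\mathcal O\big(n^{(1-\kappa)/2}\big).\tag{14}$$

*Step 2: localization.* Fix a closed ball $B\subset U$ and a smooth cutoff $\chi$ supported in its interior, equal to one near the centre. Put
$$\Psi=\chi\Phi,\qquad \tilde\Sigma(x)=\Sigma(\pi_Bx),\qquad Q_n^\Sigma=\int P_t^\Sigma\,\mu_n(\mathrm dt),$$
where $\pi_B$ is the projection onto $B$. Both $\Psi$ and $\tilde\Sigma$ are globally $\beta$-Hölder.

For fixed $x$, split $\Psi=\chi(x)\Phi+(\chi-\chi(x))\Phi$. Apply (14) to the first part and (10), with $\eta=1$, to the second. This gives

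$$\big\|\nabla Q_n^{\tilde\Sigma(x)}\Psi(x)\big\|\le Cn^{(1-\kappa)/2}\qquad\text{for all }x\in\mathbb R^d.\tag{15}$$

If $\phi_\Sigma$ is the $N(0,\Sigma)$ density, then
$$\nabla P_t^\Sigma\Psi(x)=-t^{-1/2}\int\big(\Psi(x+\sqrt t\,z)-\Psi(x)\big)\nabla\phi_\Sigma(z)\,\mathrm dz.$$
Differentiating the density in $\Sigma$ and using (13), we obtain

$$\big\|\nabla Q_n^\Sigma\Psi-\nabla Q_n^{\Sigma'}\Psi\big\|_\infty\le C\|\Sigma-\Sigma'\|\,n^{(1-\beta)/2}.\tag{16}$$

*Step 3: the modulus of continuity.* Let $\omega$ be the modulus of continuity of $\Psi$. The inequality $\omega(\lambda t)\le(1+\lambda)\omega(t)$ and (13) give
$$\|Q_n^\Sigma\Psi-\Psi\|_\infty\le C\omega(n^{-1/2}).$$
Take $\|x-x'\|\le\delta\le1$ and freeze $\Sigma=\tilde\Sigma(x)$. Bounding the gradient of $Q_n^\Sigma\Psi$ on the segment $[x,x']$ by (15) and (16) yields
$$\omega(\delta)\le C_1\omega(n^{-1/2})+C\delta\big(n^{(1-\kappa)/2}+\delta^\beta n^{(1-\beta)/2}\big)$$
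for every $n$. Choose $\epsilon\in(0,1)$ with $C_1\epsilon^\beta\le\frac12$, and take $n=\lceil(\epsilon\delta)^{-2}\rceil$. Since $2\beta>\kappa$,
$$\omega(\delta)\le C_1\omega(\epsilon\delta)+C_2\delta^\kappa.$$
Iterating $J$ times gives $\omega(\delta)\le C_1^J\omega(\epsilon^J\delta)+2C_2\delta^\kappa$. The first term is $\mathcal O((C_1\epsilon^\beta)^J)$ and tends to zero. So $\Psi$ is $\kappa$-Hölder, and $B$ was arbitrary. ∎

### 4.5 Characterization and Lower Bounds

**Theorem 9.** *Run (1) with $1<p\le\infty$ and $s>1/l$. For an open set $U$ and $0<\kappa\le1$, the following are equivalent:*

*(i) the method is $\kappa$-dominant on $U$;*

*(ii) $\|\mathbb Ex_k-u\|^2=\mathcal O(k^{-1-\kappa})$ locally uniformly on $U$;*

*(iii) $\det(\nabla^2F-\theta I)$ agrees almost everywhere on $U$ with a locally $\kappa$-Hölder function.*

*For $\kappa<1$, they are also equivalent to $F\in C^{2+\kappa}_{\rm loc}(U)$.*

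*Proof.* Inequality (3) and Lemma 1 give (i)⇒(ii). Lemma 8 gives (ii)⇒(iii).

Assume (iii) and put $\beta=3\kappa/4$. Applying (MA1) to $F-\frac\theta2\|\cdot\|^2$ gives $F\in C^{2+\beta}_{\rm loc}(U)$. The determinant is bounded above and away from zero, so $\Phi$ is bounded on $\mathbb R^d$ and locally $\kappa$-Hölder on $U$. By (10), $G_t(u)=\mathcal O(t^{(\kappa-1)/2})$.

Lemma 4 now gives $r_k=\mathcal O(k^{-(1+\kappa)/2})$, and Lemma 2 gives the same bound for $\mathbb EX_k$. Therefore
$$\mathbb EX_{k+1}-\mathbb EX_k=(T_k-I)\mathbb EX_k+N_kr_k=\mathcal O\big(k^{-(3+\kappa)/2}\big),$$
and Lemma 5 proves (i). The last equivalence follows from (MA1) with exponent $\kappa$. ∎

**Remark 10.** For $\kappa=1$ and $d\ge2$, condition (iii) is strictly weaker than a locally Lipschitz Hessian. Let $P$ be a nonzero harmonic homogeneous cubic and put $v=P\log\|x\|$. Near the origin, its second derivatives are $\mathcal O(\|x\|\,|\log\|x\||)$ and its third derivatives grow logarithmically. However, $\Delta v=(d+4)P/\|x\|^2$ is Lipschitz.

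Take $F=\frac\lambda2\|x\|^2+\epsilon\chi v$, with $l<\lambda<L$, a smooth cutoff $\chi$ equal to one near the origin, and small $\epsilon>0$. Near the origin, the term of the determinant that is linear in $\epsilon$ is a multiple of $\Delta v$, and the higher terms have bounded gradient. Thus (1) is $1$-dominant on $\mathbb R^d$, although $\nabla^2F$ is not Lipschitz near the origin.

The next theorem shows that $\kappa=1$ is the limit.

**Theorem 11.** *Run (1) with $1<p\le\infty$ and $s>1/l$.*

*(a) If condition (iii) holds with $\kappa=1$, then at every $u\in U$ where $\Phi$ is differentiable,*
$$\lim_{k\to\infty}k(\mathbb Ex_k-u)=-\frac{c_0}2\big(\nabla^2F(u)-\theta'I\big)^{-1}\nabla\Phi(u).$$

*(b) If $F$ is not quadratic, there is a compact set $K$ with*
$$\limsup_{k\to\infty}\ k^2\sup_{u\in K}\|\mathbb Ex_k-u\|^2>0.$$

*(c) The method is $\kappa$-dominant on $\mathbb R^d$ for some $\kappa>1$ if and only if $F$ is quadratic.*

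*Proof.* (a) By (9) and dominated convergence, $G_t(u)\to\nabla\Phi(u)$ as $t\to0$. By (MA1), Lemma 4 applies with $\beta=3/4$, so $kr_k\to r:=\frac{c_0}2\nabla\Phi(u)$.

Let $v$ solve $(A+I)v+Nr=0$. Then $v_k=\mathbb EX_k-v/k$ satisfies $v_{k+1}=T_kv_k+o(k^{-2})$, and Lemma 2 gives $v_k=o(1/k)$. Solving the linear system shows that the position component of $v$ is $-(H-\theta'I)^{-1}r$.

(b) Suppose there is no such $K$. By Theorem 9, $\Phi$ is locally Lipschitz on $\mathbb R^d$. By (a), its gradient vanishes almost everywhere, so it is constant. Then (MA2) shows that $F$ is quadratic.

(c) If $\kappa>1$, then (3) and Lemma 1 make the squared bias $o(k^{-2})$ locally uniformly. So $F$ is quadratic by (b). Conversely, a quadratic has $R=0$, and (7) gives $\mathbb EX_k=\mathcal O(k^{-\rho})$. The mean increments are then $\mathcal O(k^{-1-\rho})$, and Lemma 5 applies with $\kappa=2\rho-1>1$. ∎

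We now allow arbitrary methods and drop all uniformity in $u$. A set is *meagre* if it is a countable union of nowhere dense sets, and a property is *generic* if it holds outside a meagre set.

**Theorem 12.** *Let $q,\kappa>0$. Suppose that, at every $u$ in a nonmeagre set, a general method is $\kappa$-dominant and has gap $\mathcal O(k^{-q})$, with constants that may depend on $u$. Then $q\le1$, and there is an open ball on which $\nabla F\in C^\tau_{\rm loc}$ for every noninteger $\tau\in(1,q+\kappa)$.*

*Proof.* By (3), the given set is covered by the sets
$$K_n=\big\{u:\ \mathbb E\|x_k-u\|^2\le nk^{-q}\ \text{ and }\ \|\mathbb Ex_k-u\|^2\le nk^{-q-\kappa}\ \text{ for all }k\ge n\big\}.$$
Each $K_n$ is closed. The first inequality passes to limits by Fatou's lemma for the Gaussian densities, and the second by continuity of $M_k$. Hence some $K_n$ contains an open ball $B$.

If $q+\kappa>1$, Lemma 3 gives the stated regularity on $B$; otherwise that assertion is empty. If $q>1$, then (8) with $\nu=1$ shows that the derivatives of $M_k$ tend to zero uniformly on $\nabla F(B)$. The limit $(\nabla F)^{-1}$ would be locally constant there, which is impossible. ∎

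Our last result shows that these bounds are attained.

**Theorem 13.** *Let $l<L$, $d\ge1$ and $0\le h<1$. There is a $C^2$ objective satisfying Assumption 1 with the following properties.*

*(a) For every general method, the following holds at generic $u$. If the method is $\kappa$-dominant at $u$ and has gap $\mathcal O(k^{-q})$, with $q,\kappa>0$, then*
$$q\le\min(1,\ 1+h-\kappa).$$

*(b) For each $\kappa\in(0,1+h)$, some general method is $\kappa$-dominant and attains this exponent at every $u$.*

*Proof.* Let $W(t)=\sum_{n\ge1}a_n\cos(2^nt)$, where $a_n=2^{-nh}$ if $h>0$ and $a_n=n^{-2}$ if $h=0$. This Weierstrass-type function is continuous, and it is $h$-Hölder when $h>0$.

It is not $h'$-Hölder on any interval for any $h'\in(h,1)$. Otherwise, a sufficiently late tail of the series would be $h'$-Hölder over a full period, and hence everywhere. Its Fourier coefficients would then satisfy $a_n=\mathcal O(2^{-nh'})$, which is false.

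Choose $\phi$ so that $\phi''=\frac{l+L}2+\epsilon W$ takes values in $[l,L]$, with $\epsilon>0$. Set $F(x)=\sum_{i=1}^d\phi(e_i^{\mathrm T}x)$.

(a) Suppose the assertion fails on a nonmeagre set. At each such $u$, we may decrease $q$ and $\kappa$ slightly to rational values that still violate the inequality. One rational pair then works on a nonmeagre set. Theorem 12 gives $q\le1$, so $q+\kappa>1+h$. The same theorem makes $W$ Hölder of some order above $h$ on an interval, a contradiction.

(b) If $\kappa\le h$, use (1) and apply Theorem 9 and Corollary 6.

If $\kappa>h$, run (1) but output $x_k'=x_k+k^{(\kappa-1-h)/2}\varepsilon_ke_1$, with independent uniform signs $\varepsilon_k$. For $i>j$,
$$\mathbb V[x_j'-x_i']\ge j^{\kappa-1-h},\qquad \|\mathbb E[x_j'-x_i']\|^2=\mathcal O(j^{-1-h}).$$
The second bound comes from Theorem 9 when $h>0$, and from Lemma 1 when $h=0$. So the outputs are $\kappa$-dominant, and their gap is $\mathcal O(k^{\kappa-1-h})$. ∎

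For $0<h<1$, method (1) on this objective is $h$-dominant at every $u$, but has no larger exponent at generic $u$. A small dominance exponent therefore does not improve itself to $1$.

## 5 Conclusions

Under isotropic Gaussian noise, with $p>1$ and $s>1/l$, locally uniform variance dominance is exactly a regularity condition on $\det(\nabla^2F-\theta I)$. It controls the bias and leaves the expected gap at order $1/k$. The order $1/k^2$ is attainable for the squared bias, and only quadratics improve on it locally uniformly over all tilts. On rough objectives, imposing too large a dominance exponent makes every method polynomially slower than plain SG at generic tilts. We have not treated anisotropic or non-Gaussian noise in the characterization, and we do not know whether the compact set in Theorem 11(b) can always be a single point.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58.
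- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- J.-F. Aujol, C. Dossal and A. Rondepierre (2022). Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM J. Optim.* 32.
- L. Caffarelli (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131.
- A. Derumigny and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- R. DeVore and G. Lorentz (1993). *Constructive Approximation*. Springer.
- A. Dieuleveut, A. Durmus and F. Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
- A. Figalli (2017). *The Monge–Ampère Equation and Its Applications*. EMS.
- S. Gadat, F. Panloup and S. Saadane (2018). Stochastic heavy ball. *Electron. J. Stat.* 12.
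- K. Hirano and J. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.
- V. Koltchinskii and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.
- Z. Li, T. Wang and S. Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- A. Orvieto, J. Kohler and A. Lucchi (2019). The role of memory in stochastic optimization. *UAI*.
- X. Xu and X. Luo (2020). Can speed up the convergence rate of stochastic gradient methods to $\mathcal O(1/k^2)$ by a gradient averaging strategy? arXiv:2002.10769.
- Y. Zhang, D. Huo, Y. Chen and Q. Xie (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *ACM SIGMETRICS*.
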